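\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^\intercal}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{\LARGE \bf A Backward Stable Riccati Recursion for Equality-Constrained LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Riccati-type recursion is given for the finite-horizon Linear Quadratic Regulator (LQR) with weighted sum-of-squares costs and arbitrary linear equality constraints, and is proved to be backward stable stage by stage. In floating-point arithmetic without overflow or underflow, the stored costs-to-go and constraints-to-go are exactly those of one nearby time-varying problem of the same kind. The graphs of the stored policies are within rounding error of its optimal ones. The relative change in each stage is at most the unit roundoff times a polynomial in the stage dimensions, provided this product is at most one. The bound does not depend on the horizon, the weights, or any rank or condition number. The recursion has cubic cost per stage and needs no rank tolerance. For well-conditioned problems whose constraints may be redundant, a penalty equal to the reciprocal of the unit roundoff then gives the first control to an error of the order of the unit roundoff.
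\end{abstract}

\section{INTRODUCTION}

The Riccati recursion is the inner loop of much of trajectory optimization and model predictive control. It solves the LQR problem in time linear in the horizon, and it returns a feedback policy at every stage. Laine and Tomlin \cite{laine} showed that both properties survive when arbitrary linear equality constraints are added. Their recursion passes two objects backward in time: a quadratic cost-to-go, and a constraint-to-go describing the states from which the remaining constraints can be met.

That result concerns exact arithmetic. On a computer, the division into two objects is a source of trouble. Suppose a constraint depends on the control only through a small coefficient $\delta$. If the coefficient is declared to be zero, the problem changes by $\delta$. If it is kept, the cost-to-go acquires a term of size $\delta^{-2}$, whose rounding errors can swamp the rest of the cost. Replacing the constraints by penalties, an alternative discussed in \cite{laine}, introduces such terms directly. Unstable dynamics produce them too. All of this can happen while the problem as a whole is well conditioned.

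The strongest natural requirement is that the output be the correct answer to a nearby control problem. Rounding errors are then a form of model error, and can be judged against the uncertainty already present in the model. This asks for much more than a small residual in the optimality conditions. The perturbation must leave each stage coupled only to its neighbors, keep the costs convex and the constraints hard, and prevent a heavily weighted term from polluting a light one. One perturbation must also account for all of the policies at once, without growing with the horizon. Our contribution is that these requirements can be met:

\begin{quote}
We give a recursion for equality-constrained LQR with sum-of-squares costs whose rounding errors, barring overflow and underflow, amount to a small relative change in the data of each stage and a small rotation of the graph of each policy. The bound depends only on the precision and, polynomially, on the stage dimensions. No controllability, definiteness or constraint qualification is assumed.
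\end{quote}

To our knowledge this is new even for unconstrained LQR, and for its dual, the Kalman filter.

Section \ref{sec:prior} reviews related work. Section \ref{sec:method} defines the problem, presents the method and states the main theorem. Section \ref{sec:analysis} proves it, derives a forward error bound for redundant constraints, and gives a well-conditioned example on which the usual ways of storing the cost-to-go fail.

\section{PRIOR WORK}\label{sec:prior}

Riccati methods for equality constraints were developed in \cite{sideris,giftthaler}, and in full generality with linear complexity in \cite{laine}. Later work includes a fast sequential recursion \cite{vanroye}, a parallel solver \cite{sousa}, and the use of such recursions in active-set methods \cite{zaupa}. These later methods, like \cite{laine}, separate independent from dependent constraint rows, which in finite precision is a rank decision.

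An open-loop trajectory can be computed stably by factoring a banded matrix \cite{paigesaunders,wright}. The backward error is then a general matrix perturbation, which need not correspond to a control problem. Stability within the original problem class was named strong stability by Bunch \cite{bunch}.

Factored Riccati recursions have a long history in filtering. They include square-root and $UD$ forms \cite{bierman}, and Paige's representation, which allows both singular covariance and singular information \cite{paige}. The closest in form to ours is the eigenfactor filter of Oshman and Bar-Itzhack \cite{oshman}, which also alternates between a quadratic form and its inverse. The classical analysis of filter implementations \cite{verhaegen} bounds forward errors in terms of condition numbers and closed-loop stability. Well-conditioned representations of Riccati solutions by subspaces appear in \cite{mehrmann}. For plain products of matrices, algorithms that work stably factor by factor are known \cite{bojanczyk,stewart}.

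For a single dense least-squares problem, accuracy independent of the weights is well studied \cite{powell,vanloan,hough,cox}. Powell and Reid \cite{powell} and Cox and Higham \cite{cox} prove row-wise backward stability of pivoted QR factorization, with a growth factor that can be exponential in the dimension. The factorization below avoids that factor.

We borrow three further tools. Storing a matrix as a diagonal times well-conditioned factors is the rank-revealing decomposition of \cite{demmel}. The block reflector is from \cite{schreiber,sun}. The determinant argument in our operation count follows the analysis of greedy bases in \cite{devore}.

\section{PROBLEM AND METHOD}\label{sec:method}

For weights $w_i\in[0,\infty]$, write $\|w\odot y\|^2=\sum_i w_i^2y_i^2$, with $\infty\cdot0=0$, $1/0=\infty$ and $1/\infty=0$. Let $z_t=(x_t,u_t)\in\mathbb R^{n+m}$ for $t<T$, and $z_T=x_T$. We consider
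\begin{equation}\label{eq:problem}
\begin{aligned}
\min\ &\sum_{t=0}^{T}\|w_t\odot C_tz_t\|^2\\
\text{s.t. }&x_{t+1}=F_tz_t,\qquad x_0\text{ given}.
\end{aligned}
\end{equation}
A row of $C_t$ with finite weight is a cost term, and a row with infinite weight is an equality constraint. Every positive semidefinite quadratic cost has such a representation, and we assume it is supplied in this form. Affine terms do not affect the feedback gains, and are treated in Section \ref{sec:affine}.

Let $V_t(x)\in[0,\infty]$ be the optimal cost from state $x$ at time $t$. The subspace on which $V_t$ is finite is the constraint-to-go. We describe the optimal policy by its graph, the subspace
\[
\mathcal G_t=\{z=(x,u):\|w_t\odot C_tz\|^2+V_{t+1}(F_tz)=V_t(x)<\infty\}.
\]
This is $\{(x,K_tx)\}$ when every state is feasible and the optimal control is unique. It remains meaningful when the gain is huge or undefined.

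\subsection{Arithmetic and Notation}

Let $N\ge20$ bound $n+m$, and also $n$ plus the number of rows of any $C_t$. The data are floating-point numbers, with $\infty$ stored as a symbol. We use the standard model in which each operation has relative error at most $\eps$, with no overflow or underflow.

The letter $\eta$ denotes a bound $N^c\eps$, where the absolute constant $c$ may change from line to line. We assume $\eps\le N^{-c_0}$ for a sufficiently large absolute constant $c_0$. Norms are Euclidean or spectral, and $A\approx B$ means $\|A-B\|\le\eta$. Row $i$ of $A$ is $A[i]$. The rows and columns indexed by a set $J$ are $A[J]$ and $A[:,J]$.

We use two standard facts \cite{higham,golub}. First, Householder QR, Cholesky factorization and the SVD are backward stable in norm, with constants polynomial in $N$, and their computed orthogonal factors are within $\eta$ of exactly orthogonal ones. We count them at their usual cost. In particular, a matrix with condition number $N^{O(1)}$ can be inverted to relative accuracy $\eta$. Second, products, reflections and triangular solves applied from the right act on each row separately. The error in a row is therefore proportional to the norm of that row.

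\subsection{Factoring Rows of Different Sizes}

The routine \textsc{Factor} takes a matrix $B$ and splits off its singular values one scale at a time. Sort the rows by decreasing largest absolute entry, and set $S=B$. While $S$ is nonempty and nonzero, perform the following \emph{phase}.

\begin{enumerate}
\item Set $\tau=\|S\|_F/N^2$. Run Householder QR with column pivoting on a copy of $S$, stopping when no remaining column has norm above $\tau/N^2$. Let $M$ hold the completed rows of the triangular factor, with the columns in their original order. Let $j$ be the number of singular values of $M$ that are at least $\tau$. Form a product $\Omega$ of $j$ reflectors whose first $j$ columns span the corresponding right singular vectors.

\item Partition $S\Omega=[A_1\ A_2]$, where $A_1$ has $j$ columns. Let $R$ be the Cholesky factor of $A_1\T A_1$, and compute
\[
U=A_1R^{-1},\quad \Gamma=R^{-1}U\T A_2,\quad A_3=A_2-A_1\Gamma.
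\]
With $\Phi=\Omega\left[\begin{smallmatrix}I&-\Gamma\\0&I\end{smallmatrix}\right]$, we have $S\Phi=[UR\ \ A_3]$ and $U\T A_3=0$.

\item Let $U_1$ be the first $j$ rows of $U$, and let $O$ be an orthogonal polar factor of $U_1$, obtained from its SVD. Define
\[
\Psi=U+\begin{bmatrix}O\\0\end{bmatrix},\quad \Theta=I+O\T U_1,\quad H=I-\Psi\Theta^{-1}\Psi\T.
\]
Since $\Psi\T\Psi=\Theta+\Theta\T$, the matrix $H$ is orthogonal. Since $\Psi\T U=\Theta$, we have $HU=-\left[\begin{smallmatrix}O\\0\end{smallmatrix}\right]$. Hence $HS\Phi=\diag(-OR,S')$. Record $\tau$ and the block $-OR$. Continue with $S'$, whose rows are computed as
\begin{equation}\label{eq:update}
A_3[i]-U[i]\,(\Theta^{-1}\Psi\T A_3),\qquad i>j.
\end{equation}
\end{enumerate}

After $k$ phases, the accumulated left and right transformations give $QBW=\diag(R_1,\dots,R_k,0)$, where the $R_l$ are the recorded blocks. Let $r$ be their total order. The routine returns the first $r$ columns of $Q\T$ with the sorting undone, the vector $d$ that repeats each $\tau_l$ once for each row of $R_l$, and
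\[
Y=\diag(R_1/\tau_1,\dots,R_k/\tau_k,I)\,W^{-1}.
\]
The thresholds only decide the order of the work. In exact arithmetic nothing is discarded.

\subsection{Constrained LQR}

The routine \textsc{Compress}$(A,w)$ rewrites $\|w\odot Az\|^2$ as $\|d\odot Yz\|^2$, with $Y$ square and well conditioned. It first applies \textsc{Factor} to the rows of infinite weight, obtaining an order $r_1$ and a right factor $Y_1$. It then multiplies the rows of finite positive weight by $Y_1^{-1}$, deletes the first $r_1$ columns, scales the rows by their weights, and applies \textsc{Factor} again. This gives $U$, $d'$ and $Y_2$. The output is
\[
d=(\underbrace{\infty,\dots,\infty}_{r_1},d',0,\dots,0),\quad Y=\diag(I,Y_2)Y_1,\quad U.
\]

We store the cost-to-go and the constraint-to-go together, as
\[
\hat V_t(x)=\|d_t\odot Y_tx\|^2 .
\]
The pair $(d_T,Y_T)$ comes from \textsc{Compress}$(C_T,w_T)$. For $t=T-1,\dots,0$ we perform three steps, taking reciprocals entry by entry.

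\begin{enumerate}
\item \emph{Add the stage cost.} Compress the rows of $C_t$ and $Y_{t+1}F_t$, with weights $w_t$ and $d_{t+1}$, obtaining $(s,\hat X)$. Set $\sigma=1/s$ and $\hat G=\hat X^{-1}$. Let $\hat Z\T$ be the first $n$ rows of $\hat G$.

\item \emph{Eliminate the control.} Let $(e,\hat Y,\hat U)=\textsc{Compress}(\hat Z,\sigma)$. Store $d_t=1/e$ and $Y_t=\hat Y^{-\intercal}$.

\item \emph{Recover the policy.} Let $J=\{i:0<\sigma_i<\infty\}$, $J_\infty=\{i:\sigma_i=\infty\}$ and $\Sigma=\diag(\sigma_J)$. Let $\hat U_2$ be the left factor returned by \textsc{Factor}$(\Sigma\hat U)$. Store
\[
P_t=\big[\,\hat G[:,J]\,\hat U_2\quad \hat G[:,J_\infty]\,\big].
\]
\end{enumerate}

The second step works with the convex conjugate, for which minimizing over the control becomes restriction to a subspace. Thus neither the control Hessian nor the control part of a constraint is ever inverted.

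\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds whenever $N^c\eps\le1$. The method uses $O(TN^3)$ operations. There are matrices $\tilde F_t$ and $\tilde C_t$ satisfying, for all $t$ and $i$,
\[
\|\tilde F_t-F_t\|\le N^c\eps\|F_t\|,\quad
\|\tilde C_t[i]-C_t[i]\|\le N^c\eps\|C_t[i]\|,
\]
such that problem (\ref{eq:problem}) with these matrices and the original weights has the following properties.
\begin{enumerate}
\item For every $t\le T$, its cost-to-go is exactly $\hat V_t$.
\item For every $t<T$, its policy graph has a basis $\tilde P_t$ with $\|\tilde P_t-P_t\|\le N^c\eps$.
\end{enumerate}
The singular values of every $Y_t$ and $P_t$ lie in $[N^{-7},N^7]$.
\end{theorem}

\section{ANALYSIS}\label{sec:analysis}

We first analyze \textsc{Factor} and its cost, then prove Theorem \ref{thm:main}, and finally turn to its consequences.

\subsection{Rounding Errors in the Factorization}

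\begin{lemma}\label{lem:factor}
Let $B$ have at most $N$ rows and columns, and let $(\hat U,d,\hat Y)$ be the computed output of \textsc{Factor}. There are $U\approx\hat U$ with orthonormal columns and $Y\approx\hat Y$ with $\|Y\|,\|Y^{-1}\|\le N^3$ such that
\[
B+\Delta=U\,[\diag(d)\ \ 0]\,Y,\qquad \|\Delta[i]\|\le\eta\|B[i]\|.
\]
\end{lemma}

\begin{proof}
\emph{One phase.} Because $\|S\|_F$ is about $N^2\tau$, normwise rounding errors in a phase have size $\eta\tau$. The unfinished part of the QR factorization has squared Frobenius norm at most $(1+\eta)\tau^2/N^3$. Therefore $\Omega\T S\T S\Omega$ is within $2\tau^2/N^3$ of a block diagonal matrix whose first block is $\succeq\tau^2I$ and whose second is $\preceq\tau^2I$. Since $\|S\|\ge\|S\|_F/\sqrt N$, it follows that
\[
j\ge1,\quad \sigma_{\min}(A_1)\ge0.9\tau,\quad \|\Gamma\|\le1/N,\quad \|A_3\|\le2\tau.
\]
In particular, $A_1$ has condition number at most $2N^2$.

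Let $\bar U$ and $\bar R$ be the computed factors of $A_1$. Then $\bar U\T\bar U\approx I$. For the rest of the discussion of this phase, let
\[
U=\bar U(\bar U\T\bar U)^{-1/2},\qquad R=(\bar U\T\bar U)^{1/2}\bar R.
\]
The columns of $U$ are exactly orthonormal, $\|\bar U[i]-U[i]\|\le\eta\|U[i]\|$, and $\sigma_{\min}(R)\ge\tau/2$. Take $\Omega$ and $O$ to be exactly orthogonal matrices near the computed ones. Step 2 acts from the right, so the computed $A_3$ satisfies
\begin{equation}\label{eq:phase}
\begin{gathered}
(S+\Delta')\Phi=[UR\ \ A_3],\\
\|\Delta'[i]\|\le\eta\|S[i]\|,\qquad \|U\T A_3\|\le\eta\tau.
\end{gathered}
\end{equation}
The matrix $O\T U_1$ is within $\eta$ of a positive semidefinite matrix, so $\|\Theta^{-1}\|\le2$. The matrix $H$ built from $U$ and $O$ is exactly orthogonal. Let $e_i$ be the $i$th coordinate vector. As $\|\Psi\|\le2$, every row $i$ below the first $j$ satisfies
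\begin{equation}\label{eq:reflect}
\|He_i-e_i\|\le4\|U[i]\|.
\end{equation}
The computed $S'$ has norm at most $3\tau$. Hence the next threshold is at most $\tau/N$. There are at most $N$ phases, so any accumulated right transformation, and its inverse, has norm at most $(1+1/N)^N<3$.

\emph{The invariant.} Let $\rho_i$ be $\sqrt N$ times the largest absolute entry of row $i$ of the sorted matrix. The $\rho_i$ are nonincreasing, and $\|B[i]\|\le\rho_i\le\sqrt N\|B[i]\|$. Rows of trailing blocks keep their numbers from $B$. We claim that after phase $k$, with $S$ the stored trailing block,
\begin{gather}
Q(B+\Delta)W=\diag(R_1,\dots,R_k,S),\label{eq:inv1}\\
\delta_i:=\|Qe_i-e_i\|\le N^2\rho_i/\tau_k,\label{eq:inv2}
\end{gather}
where $Q$ is orthogonal and $\|\Delta[i]\|\le k\eta\rho_i$. Note that $\delta_i$ also equals $\|Q\T e_i-e_i\|$. Initially $Q=I$ and $\Delta=0$. The inductive step uses only the weaker bound $\|\Delta[i]\|\le\rho_i$, so the errors of successive phases add and do not compound.

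Consider the next phase, with threshold $\tau$. For a vector $\xi$, put $y=(B+\Delta)W(0,\xi)$, so that $Qy=(0,S\xi)$. Then
\begin{equation}\label{eq:row}
|S[i]\xi|\le|y_i|+\delta_i\|y\|\le6\rho_i\|\xi\|+\delta_i\|S\xi\|.
\end{equation}
For $k\ge1$ we have $\|S\|\le3\tau_k$, and so $\|S[i]\|\le4N^2\rho_i$. This also holds for $k=0$. Next let $\alpha$ be a unit vector, and take $\xi=\Omega(R^{-1}\alpha,0)$. Then $\|\xi\|\le2/\tau$ and $(S+\Delta')\xi=U\alpha$, so (\ref{eq:row}) gives
\begin{equation}\label{eq:urow}
\|U[i]\|\le13\rho_i/\tau+2\delta_i.
\end{equation}
For a row that remains in the trailing block, (\ref{eq:reflect}) and (\ref{eq:urow}) bound the new value of $\delta_i$ by
\[
9\delta_i+52\rho_i/\tau\le(9N+52)\rho_i/\tau\le N^2\rho_i/\tau.
\]
The decrease of the threshold has absorbed the factor $9$. This is what prevents exponential growth.

Let $r$ be the number of rows split off up to and including this phase. By (\ref{eq:inv1}), $B+\Delta$ has $r$ singular values of size at least $\tau/6$. Deleting its rows numbered $r$ and above leaves rank less than $r$. Hence
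\begin{equation}\label{eq:pivot}
2\sqrt N\rho_i\ge\tau/6\qquad(i\le r).
\end{equation}
For these rows the trivial bound $\delta_i\le2$ implies the new instance of (\ref{eq:inv2}).

\emph{The new errors.} There are three. The first is $\Delta'$. The second is the error in (\ref{eq:update}), at most $\eta(\|A_3[i]\|+\tau\|U[i]\|)$ in row $i$. The third comes from replacing the first $j$ rows of $HA_3$, which equal $-OU\T A_3$, by zero. By the bound on $\|S[i]\|$ and by (\ref{eq:phase}), (\ref{eq:urow}) and (\ref{eq:pivot}), each is a matrix $\Xi$ with
\[
\|\Xi[i]\|\le\eta\rho_i,\qquad \|\Xi\|\le\eta\tau.
\]
To transfer it to $B$, we multiply on the right by a matrix of norm at most $3$, and on the left by the old or the new $Q\T$. In either case,
\[
\|(Q\T\Xi)[i]\|\le\|\Xi[i]\|+(N^2\rho_i/\tau)\|\Xi\|\le\eta\rho_i.
\]
This closes the induction.

At termination (\ref{eq:inv1}) is the required factorization. The singular values of $R_l/\tau_l$ lie in $[1/2,2N^2]$, which gives the bounds on $Y$. All partial products in $Q$ and $W^{-1}$ have norm at most $3$, so these matrices are accumulated with error $\eta$.
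\end{proof}

\subsection{Computation}

A phase in which the pivoted QR takes $k$ steps costs $O(N^2k)$ operations, including the accumulation of the factors, because $j\le k$. It remains to bound the sum of the numbers $k$.

Fix a phase, and put $\nu=N^2\tau$. Let $p$ be the number of rows split off in this phase and the next eight, or until termination if that comes first. The trailing block after those phases has norm at most $(1+\eta)N^{-9}\nu$. The matrix on which the pivoted QR is exact is within $\eta\nu$ of $S$. Its singular values therefore satisfy
\[
\sigma_1\le1.1\nu,\qquad \sigma_{p+1}\le3N^{-9}\nu+\eta\nu\le N^{-8}\nu/4.
\]
Every pivot has magnitude at least $0.9N^{-4}\nu$. If $k\ge2p$, the product of the first $2p$ pivots is at most $\sigma_1\cdots\sigma_{2p}$, which gives the false inequality $0.81^p\le0.275^p$. Thus $k<2p$.

Each row is counted in at most nine of the numbers $p$, so the numbers $k$ sum to at most $18N$. Hence \textsc{Factor} costs $O(N^3)$. A stage uses five calls to it and a fixed number of products and inversions. The total is $O(TN^3)$, the same order as in \cite{laine} when the stage dimensions are comparable.

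\subsection{Backward Stability of the Recursion}

\begin{lemma}\label{lem:compress}
Let $(d,\hat Y,\hat U)$ be the computed output of \textsc{Compress}$(A,w)$. Let $J$ and $K$ index the finite positive entries of $w$ and $d$. There are $\tilde A$ with $\|\tilde A[i]-A[i]\|\le\eta\|A[i]\|$, a matrix $Y\approx\hat Y$ with $\|Y\|,\|Y^{-1}\|\le N^6$, and $U\approx\hat U$ with orthonormal columns, such that
\[
\|w\odot\tilde Az\|^2=\|d\odot Yz\|^2\quad\text{for all }z.
\]
Wherever this value is finite, $w_J\odot\tilde A[J]z=U(d_K\odot Y[K]z)$.
\end{lemma}

\begin{proof}
Let $Y_1$ be the exact factor given by Lemma \ref{lem:factor} for the first call. The perturbed rows of infinite weight vanish at $z$ exactly when the first $r_1$ entries of $Y_1z$ vanish. The computed product of $A[J]$ with the inverse of the stored factor equals $A'Y_1^{-1}$, where $A'$ differs from $A[J]$ by relative amount $\eta$ in each row. Scaling and the second call change only the retained columns of this product, again by relative amount $\eta$ in each row. Multiplying back by $Y_1$ defines $\tilde A[J]$. The identities follow from the second factorization.
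\end{proof}

Steps 2 and 3 of a stage commit different errors. Taken separately, they would make the cost-to-go and the policy correct for two different problems. The next lemma reconciles them. As in shadowing arguments for hyperbolic systems, it splits an error into a part that a scaling does not magnify and a part that the inverse scaling does not magnify.

\begin{lemma}\label{lem:split}
Let $D$ be any positive diagonal matrix of order at most $N$.
\begin{enumerate}
\item If $M\approx I$, then $M=LR$, where $DLD^{-1}\approx I$, $R\approx I$ and $D^{-1}RD\approx I$.
\item If $M\T M\approx I$, then there is $M'\approx I$ with $\|MD\xi\|=\|DM'\xi\|$ for all $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Order the coordinates so that the diagonal of $D$ is nonincreasing. For the first claim take the LU factorization, whose factors are both $\approx I$. Conjugating the lower triangular $L$ by $D$, or the upper triangular $R$ by $D^{-1}$, preserves the diagonal and does not enlarge any other entry. For the second claim take the Cholesky factorization $M\T M=R\T R$, and put $M'=D^{-1}RD$.
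\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:main}.}
The bounds on singular values follow from Lemma \ref{lem:compress}. They hold whatever the input, so they do not deteriorate from stage to stage. At time $T$, the lemma gives a perturbed $C_T$ and an exact factor $Y\approx Y_T$. Multiplying that perturbed matrix on the right by $Y^{-1}Y_T\approx I$ makes the terminal cost equal to $\hat V_T$.

Now fix $t<T$. We will perturb only $C_t$ and $F_t$, so that an exact dynamic programming step from the \emph{stored} $\hat V_{t+1}$ gives the \emph{stored} $\hat V_t$ and a policy graph as claimed. Backward induction then proves the theorem, with no accumulation over time.

\emph{Available perturbations.} Apply Lemma \ref{lem:compress} to step 1. The errors in the rows of $Y_{t+1}F_t$ become a change in $F_t$ after multiplication by $Y_{t+1}^{-1}$. The rounding of $\sigma$ is a row scaling of the right factor. We obtain $C'$ and $F'$, obeying bounds of the form in the theorem, and $X\approx\hat X$, with
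\[
\|w_t\odot C'z\|^2+\hat V_{t+1}(F'z)=\|\sigma^{-1}\odot Xz\|^2.
\]
Let $Z\approx\hat Z$ be arbitrary, and let $G$ be $\hat G$ with its first $n$ rows replaced by $Z\T$. Since $GX\approx I$, the matrices
\[
\tilde C_t=C'(GX)^{-1},\qquad \tilde F_t=F'(GX)^{-1}
\]
also obey such bounds. For these data, the substitution $z=Gy$ turns the dynamic programming step into
\begin{equation}\label{eq:step}
V(x)=\min\{\|\sigma^{-1}\odot y\|^2: Z\T y=x\}.
\end{equation}
We remain free to choose $Z$.

Define the conjugate by $V^*(\lambda)=\sup_x(2\lambda\T x-V(x))$. Then
\[
V^*(\lambda)=\|\sigma\odot Z\lambda\|^2,
\]
and this determines $V$, which is closed and convex. By Lagrange multipliers, $y$ is a finite-cost minimizer in (\ref{eq:step}) for $x=Z\T y$ exactly when $y_i=0$ wherever $\sigma_i=0$, and $y_J$ belongs to
\[
\mathcal S(Z)=\{\Sigma^2Z[J]\lambda:\ Z[J_\infty]\lambda=0\}.
\]
The entries $y_{J_\infty}$ are unrestricted. Multiplying $Z$ on the right by an invertible matrix does not change $\mathcal S(Z)$.

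\emph{Matching the policy.} Lemma \ref{lem:compress}, applied to step 2, gives $Z_1\approx\hat Z$, $Y\approx\hat Y$ and $U\approx\hat U$ with $\|\sigma\odot Z_1\lambda\|^2=\|e\odot Y\lambda\|^2$. Let $\Lambda$ be the subspace on which this is finite. Let $K$ index the finite positive entries of $e$, and put $D=\diag(e_K)$. Then
\[
\Sigma Z_1[J]\lambda=UD\,Y[K]\lambda\qquad(\lambda\in\Lambda),
\]
and $Y[K]$ maps $\Lambda$ onto $\mathbb R^K$.

By Lemma \ref{lem:factor}, step 3 factors a matrix $\Sigma U'$ with $U'\approx U$. Write $U'=MU$, where $M=I+(U'-U)U\T\approx I$. The exact left factor $U_2\approx\hat U_2$ is thus a basis of $\range(\Sigma MU)$. Split $M=LR$ by Lemma \ref{lem:split}, with the diagonal matrix $\Sigma$. Define $Z_2$ by
\[
Z_2[J]=(\Sigma^{-1}R\Sigma)\,Z_1[J],
\]
keeping the other rows of $Z_1$. Then $Z_2\approx\hat Z$, the subspace $\Lambda$ is unchanged, and
\begin{equation}\label{eq:z2}
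\Sigma Z_2[J]\lambda=RUD\,Y[K]\lambda\qquad(\lambda\in\Lambda).
\end{equation}
Consequently $\mathcal S(Z_2)=\range(\Sigma RU)$. This subspace has the basis
\[
U_3=(\Sigma L\Sigma^{-1})^{-1}U_2\approx\hat U_2.
\]

\emph{Matching the cost-to-go.} Apply the second part of Lemma \ref{lem:split} to $RU$ and $D$. By (\ref{eq:z2}), we have $\|\sigma\odot Z_2\lambda\|^2=\|e\odot Y'\lambda\|^2$ for some $Y'\approx Y$ that differs from $Y$ only in the rows $K$. The stored function has conjugate
\[
\hat V_t^*(\lambda)=\|d_t^{-1}\odot Y_t^{-\intercal}\lambda\|^2=\|e\odot Y''\lambda\|^2
\]
for some $Y''\approx Y$, since the rounding of $d_t$ is again a row scaling. Choose
\[
Z=Z_2(Y')^{-1}Y''\approx\hat Z.
\]
Then $V^*=\hat V_t^*$, so $V=\hat V_t$. Moreover $\mathcal S(Z)=\mathcal S(Z_2)$. The policy graph therefore has the basis $\tilde P_t=[\,G[:,J]U_3\ \ G[:,J_\infty]\,]\approx P_t$. \hfill$\blacksquare$

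\subsection{Large Penalties and Redundant Constraints}

With redundant hard constraints, an arbitrarily small change in the data can shrink the feasible set. Backward stability alone then says little about accuracy. However, Theorem \ref{thm:main} holds uniformly in the weights, so we may use a large penalty instead. One objection to penalties raised in \cite{laine} is that their size has to be guessed. For well-conditioned problems, a single choice is enough.

Consider (\ref{eq:problem}) with all weights equal to $1$ or $\infty$. Stack the unknowns as $\zeta=(u_0,x_1,u_1,\dots,x_T)$. Let $E$ and $G$ now denote the Jacobians, with respect to $\zeta$, of the dynamics equations and of the constraints. Suppose that for some $\beta\ge1$:
\begin{itemize}
\item $\|F_t\|,\|C_t\|\le\beta$ for all $t$;
\item the finite-weight cost at each stage is at least $\|z_t\|^2/\beta^2$;
\item the nonzero singular values of $E$ and of $\left[\begin{smallmatrix}E\\G\end{smallmatrix}\right]$ are at least $1/\beta$.
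\end{itemize}
The constraints may be linearly dependent. The last condition concerns the whole problem, and places no bound on the intermediate gains or costs-to-go.

\begin{theorem}\label{thm:penalty}
Under these assumptions, run the method with each infinite weight replaced by a number $w$ with $1\le w^2\eps\le4$. There is an absolute constant $c$ such that, if $(N\beta)^c\eps\le1$, then $\range(P_0)$ is the graph of a matrix $\hat K_0$, and
\[
\|\hat K_0x_0-u_0^*\|\le(N\beta)^c\eps\,\|x_0\|
\]
for every feasible $x_0$. Here $u_0^*$ is the optimal first control of the original constrained problem.
\end{theorem}

\begin{proof}
Here $O(\cdot)$ hides powers of $N\beta$. Tildes mark the penalized problem supplied by Theorem \ref{thm:main}. The stacked matrices are block diagonal or block bidiagonal, so their perturbations are $O(\eps)$ independently of $T$.

Since $E$ has full row rank, $\ker E$ and $\ker\tilde E$ have orthonormal bases $B$ and $\tilde B$ that differ by $O(\eps)$. The nonzero singular values of $GB$ are at least $1/\beta$, because $\xi\perp\ker(GB)$ implies $B\xi\perp\ker E\cap\ker G$. Hence each singular value of $A=\tilde G\tilde B$ is either $O(\eps)$ or at least $1/(2\beta)$. Let $\Pi'$ project onto the right singular subspace of the small values, including $\ker A$. It is within $O(\eps)$ of the projector $\Pi$ onto $\ker(GB)$.

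Let $\zeta'$ satisfy the perturbed dynamics, and write the perturbed minimizer as $\zeta'+\tilde B\xi$. Then
\begin{equation}\label{eq:normal}
(H+w^2A\T A)\xi=-a-w^2A\T b.
\end{equation}
Here $2H$ and $2a$ are the Hessian and gradient in $\xi$ of the unit-weight cost at $\zeta'$, and $b$ is the constraint residual at $\zeta'$. Both $H$ and $H^{-1}$ are $O(1)$.

Split $\xi$ into $\xi_0=\Pi'\xi$ and $\xi_1=\xi-\xi_0$. Applying $I-\Pi'$ to (\ref{eq:normal}) and dividing by $w^2$ gives
\[
\|\xi_1\|=O(\eps\|\xi\|+\eps\|a\|+\|b\|).
\]
Next take the inner product of (\ref{eq:normal}) with $\xi_0$. We have $A\xi_0\perp A\xi_1$ and $w^2\|A\xi_0\|=O(\|\xi_0\|)$, so
\[
\|\xi_0\|=O(\|\xi_1\|+\|\Pi'a\|+\|b\|).
\]
Together these yield
\begin{equation}\label{eq:xi}
\|\xi\|=O(\|\Pi a\|+\eps\|a\|+\|b\|).
\end{equation}

For arbitrary $x_0$, take $\zeta'$ of minimum norm. Then (\ref{eq:xi}) shows that the exact first gain $\tilde K_0$ of the perturbed problem is $O(1)$. By Theorem \ref{thm:main}, $\range(P_0)$ is therefore the graph of a matrix $\hat K_0=\tilde K_0+O(\eps)$.

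Now let $x_0$ be feasible, with $\|x_0\|=1$. The original problem has a feasible point of norm $O(1)$, so its solution $\zeta^*$ is $O(1)$. Take $\zeta'$ to be the point nearest $\zeta^*$ that satisfies the perturbed dynamics. Then $\zeta'-\zeta^*$ and $b$ are $O(\eps)$, and $a=O(1)$. Optimality of $\zeta^*$ gives $\Pi a=O(\eps)$. By (\ref{eq:xi}), $\tilde K_0x_0=u_0^*+O(\eps)$.
\end{proof}

\subsection{Comparison with the Usual Representations}

We illustrate the difference with a problem that has no auxiliary constraints. On it, the constrained recursions reduce to the ordinary Riccati recursion, whatever rank tolerance they use. Let $n=m=3$, $a=(2^{-T},1,1)$ and $h=(0,1,1)$. Minimize $\sum_t\|z_t\|^2$ subject to
\[
x_1=x_0+u_0,\qquad x_{t+1}=ha\T x_t\quad(t\ge1).
\]

Theorem \ref{thm:penalty} applies with $\beta$ independent of $T$. To check this, set $x_0=0$ and add any forcing $f_t$ to the dynamics. The scalars $\alpha_t=a\T x_t$ obey $\alpha_{t+1}=2\alpha_t+a\T f_t$ for $t\ge1$. Solve this backward from $\alpha_T=0$, and choose $u_0$ so that $x_1=h\alpha_1/2$. The resulting trajectory has norm at most a constant times $\|f\|$. Our method therefore finds the first control to accuracy $O(\eps)$ for every $T$.

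The matrix of the cost-to-go at time $1$ is $V=I+\omega^2aa\T$, with $\omega^2=2(4^{T-1}-1)/3$. The optimal next state is $(I+V)^{-1}x_0$. For $x_0=(0,1,-1)$, this is $x_0/2$.

Suppose $V$ is stored with a single rounding error, which multiplies $V_{33}$ by $1+\eps$. Call the result $V'$, and let $x=(I+V')^{-1}x_0$. Both $x$ and $x\T V'x$ stay bounded as $T\to\infty$. Hence $a\T x$ and the third entry of $x$ tend to zero, and so does the second entry. The control is wrong by $1/2$ in each of these two entries in the limit.

Storing the Cholesky factor $R$ of $V$ does not help. Since $\omega2^{-T}\to1/\sqrt6$, the first two rows of $R/\omega$ both tend to nonzero multiples of $(0,1,1)$. Multiplying $R_{13}$ by $1+\eps$ makes these limits independent. The last two entries of $x$ again tend to zero, with the same error in the control.

\subsection{Affine Terms and Filtering}\label{sec:affine}

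The problem in \cite{laine} has dynamics $x_{t+1}=F_tz_t+f_t$, and its stage costs and constraints can be written as $\|w_t\odot(C_tz_t+g_t)\|^2+2q_t\T z_t$. After deleting rows of zero weight, its optimality conditions are
\begin{align*}
x_{t+1}-F_tz_t&=f_t,\\
w_t^{-2}\odot\mu_t-C_tz_t&=g_t,\\
(\lambda_t,0)-C_t\T\mu_t-F_t\T\lambda_{t+1}&=q_t,
\end{align*}
with no dynamics or control at time $T$. Take any approximate solution $(\hat z,\hat\mu,\hat\lambda)$, for example from a banded solver. Define $\tilde f_t,\tilde g_t,\tilde q_t$ by evaluating the left sides there, using the matrices of Theorem \ref{thm:main}. Each differs from the original term by at most the residual of its equation plus
\[
\eta\,(\|F_t\|+\|C_t\|)\,\|(\hat z_t,\hat\mu_t,\hat\lambda_{t+1})\|.
\]
For these data, write the cost from time $t$ in terms of deviations from $\hat z$. The linear terms telescope to $2\hat\lambda_t\T(x_t-\hat x_t)$, and the rest is a constant plus the homogeneous cost. Thus $\hat z$ is exactly optimal, and the policy graphs are $\hat z_t+\range(\tilde P_t)$. One perturbed problem accounts for the trajectory and all of the policies.

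Theorem \ref{thm:main} also applies to estimation. Take finite weights and independent standard Gaussian vectors $v_k$. Let $\xi_0=C_T\T(w_T\odot v_{-1})$ and, with $t=T-1-k$,
\[
(\xi_{k+1},y_k)=F_t\T\xi_k+C_t\T(w_t\odot v_k).
\]
This is a general linear Gaussian model with state $\xi_k$ and measurement $y_k$. The variance of $x\T\xi_{k+1}$ given $y_0,\dots,y_k$ is the minimum over $u$ of the variance of $x\T\xi_{k+1}+u\T y_k$ given the earlier measurements. By induction it equals $V_t(x)$. The stored forms are therefore the exact Kalman prediction covariances of one nearby model, however long the filter runs, even if the noise is singular or the model is undetectable.

\section{CONCLUSION}

We have given a Riccati-type recursion for equality-constrained LQR with sum-of-squares costs whose stored costs-to-go are exact for one nearby problem, and whose policy graphs are accurate for that same problem. The backward error is independent of the horizon, the weights and the conditioning, and the cost remains cubic per stage.

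The nearby problem is in general time-varying and dense, even when the original is time-invariant or sparse. The analysis assumes an adequate exponent range, since the stored weights can grow exponentially with the horizon. We have not optimized the powers of $N$ in the bounds, and we have not tested an implementation.

\end{document}
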